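\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Ocal}{\mathcal O}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Tcal}{\mathcal T}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{Limits of Exact Regularization for Basis Pursuit and Group LASSO: Norm and Matrix Characterizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how far exact regularization of basis pursuit (BP) extends beyond polyhedral norms. This property underlies the two-stage distributed algorithms of Shen, Hu and Hathibelagal Kammara. For a norm whose unit ball has finitely many facets, e.g., a semialgebraic norm, quadratic regularization is exact for all data if and only if the unit sphere consists of facets and of pieces of Euclidean spheres centered at the origin. We then fix a matrix of full row rank whose column blocks have rank at least two, and prove a dichotomy for the grouped BP. Either one set of blocks dominates the others, so that a linear map solves the problem and quadratic regularization is exact for almost every measurement vector, or it is inexact for every parameter value on an open cone of measurement vectors. Deciding which case occurs is coNP-hard. For Gaussian data with $m$ rows and $p$ blocks of $g$ columns, $2\le g\le m$, exactness has probability zero unless $g$ divides $m$. If it does, the probability is asymptotic to $[(g-1)!/(2\log p)^{g-1}]^{m/g}$ as $p\to\infty$ with $m,g$ fixed.
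\end{abstract}

\section{Motivation and Introduction}

Many algorithms for sparse optimization add a small quadratic term to a norm, since this makes the dual problem smooth and gives a formula for the primal solution. Consider
\[
 \min_{Ax=b} f(x) \qquad\text{and}\qquad \min_{Ax=b} f(x)+\frac{\alpha}{2}\|x\|_2^2 ,
\]
where $f$ is a norm and $A\in\R^{m\times N}$. The regularization is \emph{exact} if the second problem yields a solution of the first for all small $\alpha>0$. Shen, Hu and Hathibelagal Kammara \cite{SHK} build column partition based distributed algorithms for the LASSO and its extensions on this property. Their first stage finds the fitted vector, and their second stage solves a regularized basis pursuit (BP) problem.

They prove exactness for convex piecewise affine objectives \cite[Proposition 3.1]{SHK}. For the norm of the group LASSO \cite{YL}, they give a counterexample and a sufficient condition, suggest that the spectra of the column blocks may decide the matter \cite[Section 3.2]{SHK}, and assume exactness in their algorithms \cite[Section 5.1.2]{SHK}. This leaves two questions. For which norms is the regularization exact for all data? For which matrices is the grouped BP exactly regularized?

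Exact regularization of linear programs goes back to Mangasarian and Meyer \cite{MM}, and polyhedral norms are treated in \cite{Sch,Yin}. Friedlander and Tseng \cite{FT} characterize exactness of a single convex program by the existence of a Lagrange multiplier, and relate it to weak sharp minima. Their criterion, in first-order form, is the starting point of our arguments. Lai and Yin \cite{LY} give explicit parameters for the $\ell_1$-norm and the nuclear norm when the measurements come from a sparse or low-rank signal and $A$ satisfies a recovery condition. For group norms, a unique solution need not be sharp \cite{FNT}, and its stability is studied in \cite{NPV,NPVV}. These works give sufficient conditions or criteria for one instance. We are not aware of an earlier answer to either question.

We obtain the following results.
\begin{itemize}
\item[(i)] Among norms whose unit ball has finitely many facets, we characterize those that a given differentiable regularizer regularizes exactly for all data. Two measurements suffice to test this (Theorem~\ref{thm:norm}). If the unit sphere has no facets but contains a segment, as for the usual group and nuclear norms, no fixed strictly convex coercive regularizer is exact for all data (Corollary~\ref{cor:nofacet}).
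\item[(ii)] Let $A$ have full row rank and blocks of rank at least two. Quadratic regularization of the grouped BP is exact for almost every $b$ if and only if $A$ has a \emph{dominant block basis} (Theorem~\ref{thm:main}). In that case a linear map of $b$ solves the problem, so no selection of groups takes place. The condition is spectral for invertible blocks, and is coNP-hard to decide in general.
\item[(iii)] For such matrices without a dominant basis, the two-stage algorithm misses the group LASSO solution set for every $\alpha>0$ on an open set of data (Corollary~\ref{cor:two}). For the grouped BP with Gaussian data and equal block sizes between $2$ and $m$, we find the asymptotic probability of exactness as the number of blocks grows (Theorem~\ref{thm:gauss}).
\end{itemize}

The main work is in (ii). An algebraic independence argument shows that, for almost every $b$, exactness forces the blocks in use to have independent ranges. The dual solutions then lie on a product of spheres. We show that another dual constraint can cut this product only by crossing it transversally, and that such a crossing destroys independence on an open set of data.

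Section~\ref{sect:form} formulates the problems. Section~\ref{sect:norm} characterizes the norms, and Section~\ref{sect:matrix} characterizes the matrices. Section~\ref{sect:appl} treats the two-stage algorithm and Gaussian data, and Section~\ref{sect:concl} concludes.

{\it Notation.} We write $\|\cdot\|$ for the Euclidean norm, $R(A)$ for the range of $A$, and $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$. The directional derivative of $f$ is $f'(x;v)$, and $\|\cdot\|_\diamond$ is the dual norm of $f$. For $v\ne0$, let $\sgn(v):=v/\|v\|$; on block vectors, $\sgn$ acts block by block. We use the following facts on semialgebraic sets \cite{BCR}. They are closed under first-order definitions, and semialgebraic maps do not increase their dimension. Such a set in $\R^m$ is null if and only if it has empty interior, and this holds if and only if its dimension is less than $m$.

\section{Problem Formulation and Solution Properties}\label{sect:form}

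\noindent$\bullet$ {\bf BP-like Problems.} Let $f$ be a seminorm and $\Pcal$ a nonempty polyhedral set. A \emph{regularizer} is a strictly convex coercive function $h:\R^N\to\R$. Consider
\[
 (P):\ \min_{x\in\Pcal} f(x), \qquad\qquad (P_\alpha):\ \min_{x\in\Pcal} f(x)+\alpha h(x),\quad \alpha>0 .
\]
Let $x_\alpha$ be the solution of $(P_\alpha)$, and let $x_*$ minimize $h$ on the solution set of $(P)$. We call $h$ \emph{exact} for $(P)$ if $x_\alpha$ solves $(P)$ for some $\alpha>0$. The following standard lemma shows that this agrees with the definition in \cite{FT,SHK}.

\begin{lemma}\label{lem:basic}
We have $x_\alpha\to x_*$ as $\alpha\downarrow0$. If $x_\alpha$ solves $(P)$, then $x_{\alpha'}=x_*$ for all $\alpha'\in(0,\alpha]$.
\end{lemma}

\begin{proof}
Optimality gives $0\le f(x_\alpha)-f(x_*)\le\alpha(h(x_*)-h(x_\alpha))$. Hence $(x_\alpha)$ is bounded, and every limit point as $\alpha\downarrow0$ is a solution of $(P)$ at which $h\le h(x_*)$. This proves the first claim. It also shows that $x_\alpha=x_*$ if $x_\alpha$ solves $(P)$. Finally, $f+\alpha'h$ is a convex combination of $f$ and $f+\alpha h$.
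\end{proof}

\noindent$\bullet$ {\bf Grouped BP.} Let $A=[A_1\ \cdots\ A_p]$ have full row rank, and partition $x$ accordingly. The grouped BP is
\begin{equation}\label{eq:gbp}
 \min\ \sum_{i=1}^p\|x_i\|\quad\text{subject to}\quad Ax=b .
\end{equation}
Unless another regularizer is named, we take $h=\frac12\|x\|^2$ for this problem. Define
\[
 M_i:=A_iA_i^T,\quad q_i(y):=y^TM_iy,\quad Q:=\{y\mid q_i(y)\le1,\ \forall i\},\quad I(y):=\{i\mid q_i(y)=1\}.
\]
By duality, a feasible $x$ solves (\ref{eq:gbp}) if and only if there is $y\in Q$ with
\begin{equation}\label{eq:cert}
 x_i=r_iA_i^Ty,\qquad r_i\ge0,\qquad r_i=0\ \text{ for } i\notin I(y).
\end{equation}
We call $y$ a \emph{certificate}. It certifies every solution, and $r_i=\|x_i\|$. The \emph{support} of $b$ is $S(b):=\{i\mid (x_*)_i\ne0\}$. Writing $A_S$ for the submatrix formed by the blocks in $S$, let
\[
 \Bcal:=\{b\mid (x_*)_S\notin R(A_S^T),\ \text{where } S=S(b)\}.
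\]
This set is a semialgebraic cone.

\begin{lemma}\label{lem:bias}
If $b\in\Bcal$, then $x_\alpha$ does not solve (\ref{eq:gbp}) for any $\alpha>0$. Moreover, there is $c>0$ such that its distance from the solution set is at least $c\alpha$ for all small $\alpha$.
\end{lemma}

\begin{proof}
Choose $\xi\in\ker A_S$ with $\xi^T(x_*)_S\ne0$. For a certificate $y$ we have $\sgn((x_*)_S)=A_S^Ty$, which is orthogonal to $\xi$. For small $\alpha$, the blocks of $x_\alpha$ in $S$ are bounded away from zero, and optimality along $\xi$ gives
\[
 \xi^T\big[\sgn((x_\alpha)_S)-\sgn((x_*)_S)\big]=-\alpha\,\xi^T(x_\alpha)_S .
\]
Thus, for some $i\in S$, the angle between $(x_\alpha)_i$ and $A_i^Ty$ is at least a constant times $\alpha$. By (\ref{eq:cert}), the $i$th block of every solution lies on the ray through $A_i^Ty$. This proves the second claim, and the first follows from Lemma~\ref{lem:basic}.
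\end{proof}

\noindent$\bullet$ {\bf Group LASSO and the Two-stage Algorithm.} For $\lambda>0$, the group LASSO minimizes $\frac12\|Ax-b\|^2+\lambda\sum_i\|x_i\|$. All its solutions have the same fitted vector $\wh b=b-\Pi_{\lambda Q}(b)$, and they are exactly the solutions of (\ref{eq:gbp}) with right-hand side $\wh b$ \cite[Proposition 2.2 and Lemma 4.2]{SHK}. Further, $b=\wh b+\lambda y$ for a certificate $y$ of that problem. Algorithm 1 of \cite{SHK} computes $\wh b$ and then returns the corresponding $x_\alpha$, up to a rescaling of $\alpha$. For $\lambda=0$ we set $\wh b:=b$.

\section{Exact Regularization for All Data: Characterization of Norms}\label{sect:norm}

Let $f$ be a norm on $\R^N$, $N\ge2$, with unit ball $K$. A \emph{facet} is a face of $K$ of dimension $N-1$. Let $\Ocal$ be the set of nonzero $x$ such that $x/f(x)$ lies in no facet. If there are finitely many facets, then $\Ocal$ is open. This is the case for every semialgebraic norm, because its facet normals form a countable semialgebraic set.

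\subsection{Norms with Finitely Many Facets}

We first give a necessary condition that holds for every norm and every regularizer.

\begin{lemma}\label{lem:two}
Suppose $h$ is exact for $\min_{Az=b}f(z)$ whenever $A$ has at most two rows and $b\in R(A)$. If $f$ and $h$ are differentiable at $x\in\Ocal$, then $\nabla h(x)$ is a multiple of $\nabla f(x)$.
\end{lemma}

\begin{proof}
Let $a:=\nabla f(x)$ and $\gamma:=\nabla h(x)$. The minimizers of $f$ on $\{z\mid a^Tz=a^Tx\}$ form a face $F$ of $f(x)K$ that contains $x$. Let $L:=\spn(F-x)$. Then $a\perp L$, and $\dim L\le N-2$ since $x\in\Ocal$.

Suppose $\gamma\perp L$, and take $A=a^T$ and $b=Ax$. Then $x_*=x$. Exactness gives $a+\alpha\gamma\in R(A^T)$ for some $\alpha>0$, so $\gamma$ is a multiple of $a$.

Suppose $\gamma\not\perp L$. Choose $\eta\in L^\perp$ that is not a multiple of $a$. Let $A$ have the rows $a^T$ and $(\gamma+\eta)^T$, and let $b=Ax$. Every solution $z$ lies in $F$ and therefore satisfies $\gamma^T(z-x)=0$. So again $x_*=x$, and exactness gives $\gamma=\beta a+\kappa(\gamma+\eta)$ for some scalars $\beta,\kappa$. Projection onto $L$ shows that $\kappa=1$. Hence $\eta=-\beta a$, a contradiction.
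\end{proof}

\begin{theorem}\label{thm:norm}
Let $K$ have finitely many facets, and let $h$ be a differentiable regularizer. The following are equivalent:
\begin{itemize}
\item[(i)] $h$ is exact for $(P)$ for every nonempty polyhedral set $\Pcal$;
\item[(ii)] $h$ is exact for $\min_{Ax=b}f(x)$ whenever $A$ has at most two rows and $b\in R(A)$;
\item[(iii)] $\nabla h(x)$ is a multiple of $\nabla f(x)$ at every $x\in\Ocal$ where $f$ is differentiable.
\end{itemize}
For $h=\frac12\|x\|^2$, they are also equivalent to:
\begin{itemize}
\item[(iv)] $f(x)/\|x\|$ is locally constant on $\Ocal$; that is, outside its facets the unit sphere locally coincides with a Euclidean sphere centered at the origin.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and Lemma~\ref{lem:two} shows that (ii) implies (iii).

Assume (iii), fix $\Pcal$, and let $\gamma:=\nabla h(x_*)$. Exactness is immediate if $\gamma=0$. It also holds if $x_*=0$, since then $-\alpha\gamma\in\partial f(0)$ for small $\alpha$. Suppose both vectors are nonzero, and let $a_1,\ldots,a_s$ be the facet normals, scaled to have dual norm one.

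The set $\partial f(x)$ is the convex hull of the limits of gradients at points tending to $x$ \cite[Theorem 25.6]{Roc}. These gradients have dual norm one, and $\nabla h$ is continuous. So by (iii), for all $x$ near $x_*$, the set $\partial f(x)$ is the convex hull of a subset of
\begin{equation}\label{eq:gen}
 \big\{a_1,\ldots,a_s,\ \pm\nabla h(x)/\|\nabla h(x)\|_\diamond\big\}.
\end{equation}
In particular, $f'(x_*;\cdot)$ is piecewise linear. It is nonnegative on the polyhedral cone $T$ of feasible directions of $\Pcal$ at $x_*$.

We claim that $\gamma^Tv\ge0$ whenever $v\in T$ and $f'(x_*;v)=0$. Suppose $\gamma^Tv<0$. For small $t>0$, the point $x_*+tv$ is feasible and has a smaller value of $h$, so $f(x_*+tv)>f(x_*)$. By convexity, the numbers $f'(x_*+tv;v)$ are positive and tend to $0$ as $t\downarrow0$. By (\ref{eq:gen}), each of them either belongs to the finite set $\{a_j^Tv\}$ or is close to $\pm\gamma^Tv/\|\gamma\|_\diamond\ne0$. This is impossible, and the claim follows.

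Divide $T$ into finitely many finitely generated cones on which $f'(x_*;\cdot)$ is linear. By the claim, $f'(x_*;v)+\alpha\gamma^Tv\ge0$ holds for all their generators when $\alpha$ is small. It then holds on $T$, so $x_\alpha=x_*$. This proves (i).

Finally, let $h=\frac12\|x\|^2$. By Euler's identity, (iii) says that $\nabla f(x)=f(x)x/\|x\|^2$ wherever the gradient exists in $\Ocal$. Equivalently, the locally Lipschitz function $f(x)/\|x\|$ has zero gradient wherever it is differentiable in $\Ocal$. This is (iv).
\end{proof}

\begin{example}
Let $f(x)=\max\{\|x\|_1,c\|x\|\}$ with $1<c<\sqrt N$. Here $\Ocal=\{x\mid c\|x\|>\|x\|_1\}$, and (iv) holds. Thus exactness for all data does extend to norms that are neither polyhedral nor Euclidean. In contrast, a strictly convex norm has no facets and satisfies (iv) only if it is a multiple of $\|\cdot\|$. This excludes $\|x\|_1+\|x\|$ and the $\ell_q$-norms with $1<q<\infty$, $q\ne2$. \hfill$\square$
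\end{example}

\begin{example}
The finiteness assumption cannot be dropped. Let $K\subset\R^2$ be the closed convex hull of $\pm(1,0)$ and $\pm(1-j^{-1},1-j^{-2})$, $j\ge2$. Every boundary point lies on an edge, so (iv) holds vacuously. Under the constraint $x_2=1$, the unique solution is $x_*=(1,1)$. For $v=(-1,0)$ we have $f'(x_*;v)=0$ and $x_*^Tv<0$. Hence quadratic regularization is not exact. \hfill$\square$
\end{example}

\subsection{Other Regularizers and Composite Norms}

Changing the regularizer does not help for the group LASSO norm, even if nonsmooth regularizers are allowed.

\begin{corollary}\label{cor:nofacet}
Suppose $K$ has no facets. There is a regularizer that is exact for $\min_{Ax=b}f(x)$ for all $A$ with at most two rows and all $b\in R(A)$ if and only if the boundary of $K$ contains no segment.
\end{corollary}

\begin{proof}
``If'': take $h=f^2$.

``Only if'': by Lemma~\ref{lem:two}, $\nabla h$ is a multiple of $\nabla f$ almost everywhere. Consider the locally Lipschitz function $H(t,z):=h(tz/f(z))$ for $t>0$ and $z\ne0$. For almost every $(t,z)$, the chain rule and Euler's identity give $\nabla_zH=0$. By Fubini's theorem and continuity, $H(t,\cdot)$ is constant for every $t$. So the strictly convex function $h$ is constant on the boundary of $K$, which therefore contains no segment.
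\end{proof}

No such regularizer exists for $\sum_i\|x_i\|$ when $2\le p<N$, since its proper faces are simplices of dimension at most $p-1$, and some are not points. The same conclusion holds for the nuclear norm on matrices with at least two rows and two columns.

Corollary 3.2 of \cite{SHK} allows objectives $\|Ex\|_1$ with an arbitrary matrix $E$. Its converse, for all norms, follows from a theorem of Klee \cite{Klee}: a compact convex set is a polytope if its cone of feasible directions is closed at every point.

\begin{proposition}
Let $\|\cdot\|_\star$ be a norm. Quadratic regularization of $\min_{Ax=b}\|Ex\|_\star$ is exact for all $E$, $A$ and $b\in R(A)$ if and only if $\|\cdot\|_\star$ is polyhedral.
\end{proposition}

\begin{proof}
The ``if'' part is \cite[Proposition 3.1]{SHK}. If the norm is not polyhedral, Klee's theorem gives a unit vector $z$ and a direction $v$ that is a limit of feasible directions at $z$ but is not feasible. Then $\phi(t):=\|z+tv\|_\star$ satisfies $\phi'(0+)=0$ and $\phi(t)>1$ for $t>0$. Take $E=[z+v\ \ v]$ and the constraint $x_1=1$. The objective is $\phi(1+x_2)$, so $x_*=(1,-1)$. At this point the regularized objective has right derivative $-\alpha<0$ in $x_2$.
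\end{proof}

\section{Exact Regularization of the Grouped BP: Characterization of Matrices}\label{sect:matrix}

Throughout this section, $A$ has full row rank and \emph{every block has rank at least two}. Two indices are \emph{twins} if $M_i=M_j$; in particular, each index is its own twin. An index set is \emph{independent} if the ranges $R(A_i)$, one from each of its twin classes, form a direct sum. Otherwise it is \emph{dependent}.

\subsection{Failure of Exact Regularization on Dependent Supports}

\begin{lemma}\label{lem:roots}
If $S$ is dependent, then the set
\[
 Z_S:=\{w\in\R^m\mid A_i^Tw\ne0\ \text{for all } i\in S,\ \ \sgn(A_S^Tw)\in R(A_S^T)\}
\]
has empty interior.
\end{lemma}

\begin{proof}
Suppose $Z_S$ contains a nonempty open set $U$. Sort $S$ into classes of proportional matrices, so that $M_i=\kappa_i^2M_c$ with $\kappa_i>0$ for $i$ in the class of a representative $c$. For $\xi\in\ker A_S$, put $a_c:=\sum A_i\xi_i/\kappa_i$, the sum being over the class of $c$. Then
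\begin{equation}\label{eq:sqrt}
 \sum_c \frac{a_c^Tw}{\sqrt{q_c(w)}}=0,\qquad\forall\, w\in U .
\end{equation}
Choose $(w_0,w_1)\in U\times\R^m$ such that:
\begin{itemize}
\item[(a)] $A_c^Tw_0$ and $A_c^Tw_1$ are linearly independent for each $c$;
\item[(b)] the ratios $q_c(w_1)/q_c(w_0)$ are distinct;
\item[(c)] $a_c^Tw_0\ne0$ whenever $a_c\ne0$.
\end{itemize}
Each condition fails only on a proper algebraic set; for (a), this uses $\rank A_c\ge2$.

The real quadratics $t\mapsto q_c(w_0+tw_1)$ have no real roots and are pairwise nonproportional. Hence their roots are simple, and no two of them share a root. Restrict (\ref{eq:sqrt}) to the line $w_0+tw_1$, and continue it analytically in $t$ around one root of the $c$th quadratic. Only the $c$th term changes sign, so this term vanishes identically. By (c), $a_c=0$.

If $i\ne j$ lie in one class, we can choose $\xi$ supported on $\{i,j\}$ with $A_i\xi_i=-A_j\xi_j\ne0$. Then $a_c=0$ gives $\kappa_i=\kappa_j$. So the classes are twin classes, and for every $\xi\in\ker A_S$ the sum of $A_i\xi_i$ over each class is zero. Thus $S$ is independent, a contradiction.
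\end{proof}

\begin{proposition}\label{prop:dep}
Fix $\lambda\ge0$. For almost every $b$, if $S(\wh b)$ is dependent, then $\wh b\in\Bcal$.
\end{proposition}

\begin{proof}
Fix a dependent set $S$, and suppose $S(\wh b)=S$ and $\wh b\notin\Bcal$. Then $(x_*)_S=A_S^Tw$ for some $w\in R(A_S)$. For a suitable certificate $y$,
\[
 A_S^Ty=\sgn(A_S^Tw),\qquad b=A_SA_S^Tw+\lambda y .
\]
Thus $w\in Z_S\cap R(A_S)$. Since $Z_S+\ker A_S^T=Z_S$, Lemma~\ref{lem:roots} shows that this semialgebraic set has dimension less than $\rank A_S$. Given $w$, the vector $y$ lies in an affine set of dimension $m-\rank A_S$. So all such $b$ lie in a semialgebraic set of dimension less than $m$. There are finitely many sets $S$.
\end{proof}

The next lemma shows when a set of active dual constraints is the support of an open set of right-hand sides.

\begin{lemma}\label{lem:open}
Let $\Sigma\subset Q$ be a smooth submanifold on which $I(y)$ equals a fixed set $I$, and suppose $A_I$ has full row rank. If
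\[
 \dim\Sigma+\dim\spn\{M_i\bar y\mid i\in I\}\ge m
\]
for some $\bar y\in\Sigma$, then $S(b)=I$ on a nonempty open set.
\end{lemma}

\begin{proof}
Define $\Psi(y,w):=\sum_{i\in I}(w^TM_iy)M_iy$ on $\Sigma\times\R^m$. Let $L$ be the span in the statement. It is orthogonal to the tangent space of $\Sigma$ at $\bar y$, because each $q_i$, $i\in I$, is constant on $\Sigma$. Hence the derivative of $\Psi$ at $(\bar y,\bar y)$ is
\[
 (t,\omega)\mapsto A_IA_I^Tt+\sum_{i\in I}(\omega^TM_i\bar y)M_i\bar y .
\]
The second term ranges over $L$. For a tangent vector $t\ne0$, the first term is not in $L$, since $t^TA_IA_I^Tt>0$. So the derivative is onto, and $\Psi$ maps every neighborhood of $(\bar y,\bar y)$ onto a set with nonempty interior.

For $(y,w)$ near $(\bar y,\bar y)$, the numbers $r_i:=w^TM_iy$, $i\in I$, are near $1$. By (\ref{eq:cert}), they define a solution for $b=\Psi(y,w)$. Any other solution has coefficients $r'$ supported on $I$, and
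\[
 r^T(r'-r)=w^T\sum_{i\in I}(r_i'-r_i)M_iy=0 .
\]
Hence $r$ gives the solution of least norm, and $S(b)=I$.
\end{proof}

\subsection{A Dichotomy for the Grouped BP}

Call $\Jcal$ a \emph{block basis} if $\R^m=\bigoplus_{c\in\Jcal}R(A_c)$, and put
\[
 \Tcal:=\{y\mid q_c(y)=1,\ \forall\,c\in\Jcal\}.
\]
A block basis is \emph{dominant} if, for every $j$ that has no twin in $\Jcal$, we have $q_j\le1$ on $\Tcal$ and $q_j\not\equiv1$ on $\Tcal$. It is \emph{strictly dominant} if $q_j<1$ on $\Tcal$ for all such $j$. When $A_\Jcal$ is invertible, the inequality $q_j\le 1$ on $\Tcal$ says that $A_\Jcal^{-1}A_j$ has norm at most one from $\ell_2$ to the group norm. This is a block version of Tropp's exact recovery condition \cite{Tro}; see also \cite{EKB}.

Multiplying $A$ and $b$ on the left by an invertible matrix changes neither problem. So for a given block basis we may assume that the $M_c$, $c\in\Jcal$, are the orthogonal projections onto complementary coordinate subspaces. We call these \emph{normalized coordinates}, and write $y_c$ and $b_c$ for the components. Then $\Tcal$ is a product of $k:=|\Jcal|$ unit spheres, each of dimension at least one. It is a connected analytic manifold of dimension $m-k$.

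The key geometric fact is that a quadric centered at the origin cannot cut through such a product while remaining tangent to it.

\begin{lemma}\label{lem:cross}
Let $q$ be a quadratic form. Let $\Wcal$ be a smooth hypersurface in $\Tcal$ such that, near each point of $\Wcal$, the function $q-1$ is negative on one side and positive on the other. Then the gradient of $q|_\Tcal$ is nonzero at some point of $\Wcal$.
\end{lemma}

\begin{proof}
Suppose the gradient vanishes on $\Wcal$. At a given point, $\Wcal$ is transversal to one of the spherical factors, say $\mathbb S\subset\R^n$. Write $y=(u,y')$ with $u\in\mathbb S$, and
\[
 q(y)=u^TMu+2u^TZy'+q'(y'),\qquad M=M^T.
\]
For all $y'$ in a nonempty open subset $V$ of the product $\Tcal'$ of the other spheres, $\Wcal$ locally cuts a nonempty hypersurface $\Wcal_{y'}$ out of $\mathbb S$. The function $\phi:=q(\cdot,y')-1$ changes sign across it.

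Fix $u\in\Wcal_{y'}$. The gradient of $\phi|_{\mathbb S}$ vanishes along $\Wcal_{y'}$, so its Hessian at $u$ annihilates the tangent space of $\Wcal_{y'}$. The remaining, normal entry of the Hessian is zero because of the sign change. Hence there is a scalar $\theta$ with
\begin{equation}\label{eq:deg}
 Mu+Zy'=\theta u,\qquad t^T(M-\theta I)t=0,\quad\forall\,t\perp u .
\end{equation}
The second condition gives $M-\theta I=uv^T+vu^T$ for some $v$. If $u+d\in\mathbb S$, then $u^Td=-\|d\|^2/2$, and so
\[
 \phi(u+d)=d^T(M-\theta I)d=-\|d\|^2\,v^Td .
\]
Since $\phi$ changes sign, $v$ is not a multiple of $u$. It follows that $\phi|_{\mathbb S}$ has nonzero gradient at every other zero near $u$. So $u$ is an isolated point of $\Wcal_{y'}$, which forces $n=2$.

Rotate so that $M=\mathrm{diag}(\mu_1,\mu_2)$. If $\mu_1=\mu_2$, then (\ref{eq:deg}) gives $M=\theta I$ and $v=0$; hence $\mu_1\ne\mu_2$. With $u=(\cos s,\sin s)$, the equations (\ref{eq:deg}) give $\theta=\mu_1\sin^2s+\mu_2\cos^2s$ and
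\[
 Zy'=(\mu_2-\mu_1)(\cos^3s,\,-\sin^3s).
\]
Thus, for all $y'\in V$, the point $Zy'$ lies on a fixed astroid, a curve that does not pass through the origin. If $k=1$, then $Zy'=0$ and we have a contradiction.

Otherwise, note that the astroid is the real zero set of $(z_1^2+z_2^2-\delta^2)^3+27\delta^2z_1^2z_2^2$, where $\delta=\mu_2-\mu_1$. By analyticity, it contains all of $Z\Tcal'$. The image of a great circle in one factor of $\Tcal'$, with the other components fixed, is a point, a segment or an ellipse. The astroid is a simple closed curve that contains no segment and is not an ellipse, so each such image is a point. Hence $Zy'$ is constant on $\Tcal'$. Being odd in $y'$, it is zero, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $A$ have full row rank and blocks of rank at least two. The following hold:
\begin{itemize}
\item[(i)] If $A$ has a dominant block basis, then a fixed linear map of $b$ solves (\ref{eq:gbp}) for every $b$, and quadratic regularization is exact for almost every $b$. It is exact for every $b$ if the basis is strictly dominant.
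\item[(ii)] Otherwise, $\Bcal$ contains a nonempty open cone. On this cone, $x_\alpha$ does not solve (\ref{eq:gbp}) for any $\alpha>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use normalized coordinates for a dominant basis $\Jcal$. Then $Q$ is the convex hull of $\Tcal$, a product of unit balls. Let $n_c$ be the size of the twin class of $c\in\Jcal$. Put $w_c:=b_c/n_c$ and $y_c:=\sgn(b_c)$, with $y_c:=0$ if $b_c=0$. Define $x_i:=A_i^Tw$ if $i$ has a twin in $\Jcal$, and $x_i:=0$ otherwise. This $x$ is linear in $b$, satisfies $Ax=b$, and has the certificate $y$.

Suppose $q_j(y)<1$ for all $j$ without a twin in $\Jcal$. Then, for small $\alpha$, the vector $A^T(y+\alpha w)-\alpha x$ is a subgradient of the group norm at $x$. Hence $x_\alpha=x$. For a strictly dominant basis, the supposition holds for all $b$ by convexity. For a dominant basis, it holds for almost every $b$, because each set $\{y\in\Tcal\mid q_j(y)=1\}$ is a proper analytic subset of $\Tcal$.

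(ii) Suppose the semialgebraic cone $\Bcal$ has empty interior. Then it is null, and Proposition~\ref{prop:dep} with $\lambda=0$ shows that
\begin{equation}\label{eq:ae}
 S(b)\ \text{is independent for almost every } b .
\end{equation}
We deduce that a dominant basis exists.

\emph{Step 1: choice of the basis.} For almost every $b$, the matrix $A_{S(b)}$ has full row rank, since $b$ lies in its range. So some independent set $S$ with $R(A_S)=\R^m$ is the support on a set of positive measure. One representative from each of its twin classes forms a block basis $\Jcal$, and we pass to normalized coordinates. If $S(b)=S$, then (\ref{eq:cert}) shows that the certificate is $(\sgn(b_c))_{c\in\Jcal}\in\Tcal\cap Q$. Hence $\Tcal\cap Q$ has positive measure in $\Tcal$.

Partition $\Tcal$ into finitely many connected smooth semialgebraic strata such that each $q_j-1$ has constant sign on each stratum, and the frontier of each stratum is a union of strata of lower dimension \cite[Section 9.1]{BCR}. Some open stratum $\Sigma$ lies in $Q$. Note that $\Jcal\cup\{j\}$, and every set containing it, is dependent when $j$ has no twin in $\Jcal$.

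\emph{Step 2: no other block is active on all of $\Tcal$.} We have $\dim\Sigma=m-k$, and the $k$ vectors $M_cy$, $c\in\Jcal$, are linearly independent. By Lemma~\ref{lem:open} and (\ref{eq:ae}), the active set on $\Sigma$ is independent. So $q_j\not\equiv1$ on $\Tcal$ whenever $j$ has no twin in $\Jcal$.

\emph{Step 3: $\Tcal\subset Q$.} Suppose not. Since $Q$ is closed, some open stratum lies outside $Q$. Removing the strata of codimension at least two leaves $\Tcal$ connected. Hence there is a small piece $\Wcal$ of a stratum of codimension one that has $Q$ on one side and its complement on the other. In particular, $\Wcal\subset Q$.

For some $j$ we have $q_j>1$ on the outer side. By analyticity, $q_j$ is not identically one on the inner side, so $q_j<1$ there. This $j$ is active on $\Wcal$ and has no twin in $\Jcal$. By Lemma~\ref{lem:cross}, there is $\bar y\in\Wcal$ at which $M_j\bar y$ is not normal to $\Tcal$. Thus $M_j\bar y$ and the vectors $M_c\bar y$ span a space of dimension $k+1$, while $\dim\Wcal=m-k-1$. Lemma~\ref{lem:open} now gives an open set of $b$ with a dependent support, contrary to (\ref{eq:ae}).

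By Steps 2 and 3, $\Jcal$ is dominant.
\end{proof}

\subsection{Spectral Conditions and Their Limits}

If all blocks are invertible, then every block basis is a singleton. In this case $q_j\equiv1$ on $\Tcal$ only for twins, and Theorem~\ref{thm:main} gives the following.

\begin{corollary}
Suppose every block is an invertible $m\times m$ matrix, $m\ge2$. Quadratic regularization is exact for almost every $b$ if and only if there is $c$ such that the spectral norm of $A_c^{-1}A_j$ is at most one for all $j$.
\end{corollary}

Thus, for such blocks, the sufficient condition stated after Lemma 3.3 of \cite{SHK} is necessary, except that its inequality need not be strict. For other block shapes, the singular values do not decide exactness.

\begin{example}
In $\R^4$, let $A_1=[e_1\ e_2]$ and $A_2=[e_3\ e_4]$. If $A_3=0.8\,[e_1\ e_2]$, then $\{1,2\}$ is strictly dominant. If $A_3=0.8\,[e_1\ e_3]$, then $\{1,2\}$ is the only block basis and $\max_\Tcal q_3=1.28$. Corresponding blocks have the same singular values. Yet exactness holds for all $b$ in the first case and fails on an open cone in the second. \hfill$\square$
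\end{example}

In fact, no efficient test exists unless $\mathrm P=\mathrm{NP}$. We adapt the familiar reduction from MAX-CUT to the computation of an operator norm; cf.\ \cite{Rohn}.

\begin{corollary}
For a rational block matrix as in Theorem~\ref{thm:main}, it is coNP-hard to decide whether quadratic regularization is exact for almost every $b$. The same holds with ``every $b$''.
\end{corollary}

\begin{proof}
It is NP-complete to decide whether a connected graph on $n\ge3$ vertices has a cut with at least $\kappa$ edges \cite{GJS}. Let $D$ be its oriented vertex-edge incidence matrix, and let $\mu$ be its maximum cut size. Choose a rational $\tau$ of polynomial size with $4(\kappa-1)<\tau^{-2}<4\kappa$.

Take $m=2n$ and $A_c=[e_{2c-1}\ e_{2c}]$ for $c=1,\ldots,n$. Add a block $A_0$ whose odd rows form $\tau D$ and whose even rows are zero. Its rank is $n-1\ge2$. The only block basis is $\{1,\ldots,n\}$, and
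\[
 \max_\Tcal q_0=\tau^2\max_{s\in[-1,1]^n}\|D^Ts\|^2=4\tau^2\mu .
\]
This basis is strictly dominant if $\mu<\kappa$, and is not dominant if $\mu\ge\kappa$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Applications to the Two-stage Algorithm and to Gaussian Data}\label{sect:appl}

\begin{corollary}\label{cor:two}
Let $A$ be as in Theorem~\ref{thm:main}, fix $\lambda>0$, and suppose both stages of the two-stage algorithm are solved without error. For the following data, its output is not a group LASSO solution for any $\alpha>0$, and its distance from the solution set is at least $c(b)\alpha$ for small $\alpha$, where $c(b)>0$:
\begin{itemize}
\item[(i)] almost every $b$ for which the least norm solution has a dependent support;
\item[(ii)] all $b$ in a nonempty open set, if $A$ has no dominant block basis.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Proposition~\ref{prop:dep} and Lemma~\ref{lem:bias}. For (ii), the map $b\mapsto\wh b$ is continuous. It is onto, since it sends $z+\lambda y$ to $z$ whenever $y$ maximizes $z^Ty$ over $Q$. Take the preimage of the open cone in Theorem~\ref{thm:main}(ii).
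\end{proof}

The experiments in \cite[Section 7]{SHK} use Gaussian blocks of size $10\times10$. For such blocks, the second stage is almost surely inexact whenever at least two groups are active. This is compatible with the small errors reported there, since $x_\alpha\to x_*$.

We next consider the grouped BP with few measurements and many agents. The proof follows the classical method for counting the facets of a random polytope \cite{RS}.

\begin{theorem}\label{thm:gauss}
Fix $2\le g\le m$. Let $A$ have $p\ge m/g$ blocks of size $m\times g$, and let the entries of $A$ and $b$ be independent standard normal variables. Let $\pi_p$ be the probability that quadratic regularization of (\ref{eq:gbp}) is exact. The following hold:
\begin{itemize}
\item[(i)] If $g$ does not divide $m$, then $\pi_p=0$.
\item[(ii)] If $m=kg$, then $\displaystyle \pi_p\sim\Big(\frac{(g-1)!}{(2\log p)^{g-1}}\Big)^{k}$ as $p\to\infty$.
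\end{itemize}
\end{theorem}

\begin{proof}
(i) Almost surely, distinct indices are not twins, any $j$ blocks have rank $\min\{jg,m\}$, and $b$ lies in no proper subspace $R(A_S)$. By Proposition~\ref{prop:dep}, Lemma~\ref{lem:bias} and Fubini's theorem, exactness almost surely implies $g|S(b)|=m$.

(ii) For a set $\Jcal$ of $k$ blocks, put $B:=A_\Jcal$, $x:=B^{-1}b$ and $y:=B^{-T}\sgn(x)$. If $S(b)=\Jcal$, then $q_j(y)\le1$ for all $j\notin\Jcal$, and equality has probability zero. Conversely, if all these inequalities are strict, then $x$, extended by zeros, is the unique solution. The multiplier $y+\alpha B^{-T}x$ then shows that the regularization is exact. Therefore
\begin{equation}\label{eq:pi}
 \pi_p=\binom pk\int_0^\infty F(t)^{p-k}\varrho(t)\,dt ,
\end{equation}
where $F$ is the distribution function of a $\chi_g$ variable and $\varrho$ is the density of $\tau:=1/\|y\|$, which we now compute.

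Change variables from $b$ to $x$. This introduces the weight $(2\pi)^{-m/2}e^{-\|Bx\|^2/2}|\det B|$. Fix $x$, and put $u:=\sgn(x)$ and $f(x):=u^Tx=\sum_c\|x_c\|$. Let $H:=B(u^\perp)$, let $\nu$ be a unit normal of $H$ determined by $B|_{u^\perp}$, and let $\Delta$ be the factor by which $B|_{u^\perp}$ scales volume. Under the unweighted Gaussian law of $B$, the variable $\zeta:=\nu^TBu/\sqrt k$ is standard normal and independent of $(\Delta,\Pi_HB)$. Since $B^T\nu=\zeta u/\sqrt k$,
\[
 \tau=|\zeta|/\sqrt k,\qquad |\det B|=|\zeta|\,\Delta,\qquad \|Bx\|^2=\tau^2f(x)^2+\|\Pi_HBx\|^2 .
\]
With $\Lambda(x):=\mathbb E[\Delta\exp(-\|\Pi_HBx\|^2/2)]$, we obtain
\[
 \varrho(t)=k\sqrt{2/\pi}\,(2\pi)^{-m/2}\,t\,e^{-kt^2/2}\int_{\R^m}e^{-t^2f(x)^2/2}\Lambda(x)\,dx .
\]
Replace $x$ by $x/t$, and note that $\Lambda(x/t)$ increases to $\mathbb E\Delta$ as $t\to\infty$. The variable $\Delta$ is a product of independent $\chi_2,\ldots,\chi_m$ variables. If $\sigma$ is the area of the unit sphere in $\R^g$, this fact and polar coordinates in each block give
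\[
 \mathbb E\Delta=2^{\frac{m-1}2}\Gamma\Big(\frac{m+1}2\Big),\qquad
 \int_{\R^m}e^{-f(x)^2/2}dx=\frac{(\sigma\,(g-1)!)^k}{(m-1)!}\,2^{\frac m2-1}\Gamma\Big(\frac m2\Big).
\]
By the duplication formula, their product is $\sqrt{\pi/2}\,(\sigma\,(g-1)!)^k$. Setting $c:=\sigma(2\pi)^{-g/2}$, we conclude by monotone convergence that
\[
 \varrho(t)\sim k\,(c\,(g-1)!)^k\,t^{1-m}e^{-kt^2/2},\qquad t\to\infty .
\]
Since $F'(t)=ct^{g-1}e^{-t^2/2}$ and $1-F(t)\sim ct^{g-2}e^{-t^2/2}$, it follows that
\[
 \omega(t):=\frac{\varrho(t)}{k(1-F(t))^{k-1}F'(t)}\sim((g-1)!)^k\,t^{-2(m-k)} .
\]

The function $k\binom pkF^{p-k}(1-F)^{k-1}F'$ is the density of the $k$th largest value $\Theta_p$ among $p$ independent $\chi_g$ variables. So (\ref{eq:pi}) reads $\pi_p=\mathbb E\,\omega(\Theta_p)$. The tail estimate for $F$ shows that $\Theta_p^2/(2\log p)\to1$ in probability.

As $1-F(t)\ge e^{-t^2/2}$, the range $t\le\sqrt{\log p}$ contributes at most $p^k(1-p^{-1/2})^{p-k}$ to (\ref{eq:pi}), which is negligible. On the remaining range, $(\log p)^{m-k}\omega(t)$ is uniformly bounded for large $p$. Bounded convergence gives $\pi_p\sim((g-1)!)^k(2\log p)^{-(m-k)}$, and $m-k=k(g-1)$.
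\end{proof}

\section{Conclusions}\label{sect:concl}

Among norms with finitely many facets, quadratic regularization is exact for all data precisely when the curved part of the unit sphere is Euclidean and centered at the origin. For the grouped BP with full row rank and blocks of rank at least two, it is exact for almost all measurements precisely when a dominant block basis exists, and then the problem has a linear solution. For all other such matrices, the two-stage group LASSO algorithm with a fixed parameter is an approximation method on an open set of data. Two cases remain outside these characterizations: norms with infinitely many facets, and matrices that mix blocks of rank one with blocks of higher rank.

\begin{thebibliography}{99}

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{EKB} Y. C. Eldar, P. Kuppinger and H. B\"olcskei. Block-sparse signals: uncertainty relations and efficient recovery. \emph{IEEE Trans. Signal Process.}, 58, 2010.

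\bibitem{FNT} J. Fadili, T. T. A. Nghia and T. T. T. Tran. Sharp, strong and unique minimizers for low complexity robust recovery. arXiv:2111.05444, 2021.

\bibitem{FT} M. P. Friedlander and P. Tseng. Exact regularization of convex programs. \emph{SIAM J. Optim.}, 18, 2007.

\bibitem{GJS} M. R. Garey, D. S. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1, 1976.

\bibitem{Klee} V. Klee. Some characterizations of convex polyhedra. \emph{Acta Math.}, 102, 1959.

\bibitem{LY} M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. \emph{SIAM J. Imaging Sci.}, 6, 2013.

\bibitem{MM} O. L. Mangasarian and R. R. Meyer. Nonlinear perturbation of linear programs. \emph{SIAM J. Control Optim.}, 17, 1979.

\bibitem{NPV} T. T. A. Nghia, H. N. Pham and N. V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

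\bibitem{NPVV} T. T. A. Nghia, H. N. Pham, N. V. Vo and K. V. H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.

\bibitem{RS} A. R\'enyi and R. Sulanke. \"Uber die konvexe H\"ulle von $n$ zuf\"allig gew\"ahlten Punkten. \emph{Z. Wahrscheinlichkeitstheorie verw. Geb.}, 2, 1963.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rohn} J. Rohn. Computing the norm $\|A\|_{\infty,1}$ is NP-hard. \emph{Linear Multilinear Algebra}, 47, 2000.

\bibitem{Sch} F. Sch\"opfer. Exact regularization of polyhedral norms. \emph{SIAM J. Optim.}, 22, 2012.

\bibitem{SHK} J. Shen, J. Hu and E. K. Hathibelagal Kammara. Column partition based distributed algorithms for coupled convex sparse optimization: dual and exact regularization approaches. arXiv:2002.08561, 2020.

\bibitem{Tro} J. A. Tropp. Greed is good: algorithmic results for sparse approximation. \emph{IEEE Trans. Inform. Theory}, 50, 2004.

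\bibitem{Yin} W. Yin. Analysis and generalizations of the linearized Bregman method. \emph{SIAM J. Imaging Sci.}, 3, 2010.

\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. Ser. B}, 68, 2006.

\end{thebibliography}

\end{document}
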